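# A Counting Proof of the Mutual Near Neighbor Formula

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Neighbor ranks are not symmetric: if $Y$ is the $n$th nearest neighbor of $X$, then $X$ may have a different rank as seen from $Y$. For a homogeneous Poisson process in $K$-dimensional Euclidean space, the distribution of that rank is given by a formula of Cox, which Smith derived and used to set a clustering threshold. This note proves the formula, for every dimension and all ranks, by counting. The usual integration over the distance from $X$ to $Y$ is replaced by the observation that a point has exactly one neighbor of each rank. The same argument gives the expected number of neighbors whose two ranks sum to at most a given value.**

*Index Terms*—**Clustering, mutual near neighbors, Poisson point processes.**

## I. Introduction

Neighbor ranks are not symmetric. The mutual neighborhood clustering algorithm therefore adds the two ranks of a pair of points and compares the sum with a threshold. To choose this threshold, Smith [1, Theorem 1] found the probability $P_n(m)$ that a point of a Poisson process is the $m$th nearest neighbor of its own $n$th nearest neighbor. The question goes back to Clark and Evans [2]. The general formula is due to Cox [3], and related results were given by Schilling [4] and Henze [5]. The simplest derivation known to us is that of Terçariol, Kiipper, and Martinez [6]. The purpose of this note is to give a simpler one, in which the formula is read off from a count.

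## II. Approach

Smith conditions on the distance from $X$ to $Y$. He convolves a binomial law with a Poisson law and integrates the result against the density of that distance. Cox uses the same three distributions, as reported in [6]. The derivation in [6] needs only Poisson laws. It multiplies three of them and integrates over the expected number of points in a ball, taking the measure of integration for granted. It then evaluates a gamma integral and rearranges the answer, which turns out to be a constant times a sum of trinomial probabilities.

We obtain that last form directly. Draw the ball about $X$ through $Y$ and the ball about $Y$ through $X$, and classify $Y$ by the number of points in their *union*. Every value of this number occurs equally often on average, because every rank occurs once. This gives the constant. The points in the union fall independently into its three parts. This gives the trinomial probabilities. The argument needs no distance density, no formula for Poisson probabilities, no change to polar coordinates, and no gamma integral.

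The division into three parts and the trinomial form of the answer are in [6]. The case $k=0$ of Lemma 1 below is the classical probability of a reflexive pair; see Devroye [7] for the analogous principle for other empty regions. Identifying an integral by counting ranks is in the spirit of Bayes's billiard table argument. We have not compared our proof in detail with those in [4] and [5].

## III. Neighbor Ranks in Counting Terms

Put $X$ at the origin. For $y\ne0$, let $D_y$ and $D'_y$ be the open balls of radius $\|y\|$ centered at $0$ and at $y$, and let $U_y=D_y\cup D'_y$. Write $|A|$ for the number of points in a set $A$, not counting $X$ or the neighbor $Y$ under consideration. Then $Y$ has rank $n$ for $X$ when $|D_Y|=n-1$, and $X$ has rank $m$ for $Y$ when $|D'_Y|=m-1$.

The union $U_y$ consists of the *lens* $D_y\cap D'_y$ and two congruent *crescents*. Let $\beta$ be the fraction of one ball's volume that lies in the lens. By similarity, $\beta$ does not depend on $y$. The union has $c$ times the volume of one ball, and the lens and each crescent occupy fractions $p$ and $q$ of the union, where

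$$c=2-\beta,\qquad p=\frac{\beta}{c},\qquad q=\frac{1-\beta}{c}.$$

## IV. Assumptions

As usual, to say that $X$ is an arbitrary point of a homogeneous Poisson process of intensity $\lambda>0$ means that the other points, viewed from $X$, form a Poisson process $\Phi$ of the same intensity [8, Ch. 9]. We use three textbook facts [8, Chs. 3 and 4].

- **F1** Almost surely, $\Phi$ is infinite, locally finite, and free of ties in distance. Thus $X$ has exactly one neighbor of each rank.
- **F2** The number of points in a Borel set of finite positive volume $v$ is Poisson with mean $\lambda v$. Given that number, the points are independent and uniform in the set.
- **F3** (Mecke formula.) Let $Q(y)$ be a measurable condition on a location $y$ and a configuration of points. Let $\nu_\lambda[Q(Y)]$ be the expected number of $Y\in\Phi$ for which $Q(Y)$ holds in the configuration $\Phi\setminus\{Y\}$. Then
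$$\nu_\lambda[Q(Y)]=\lambda\int_{\mathbb R^K}\Pr\nolimits_\lambda[Q(y)]\,dy,$$
where $\Pr_\lambda[Q(y)]$ is the probability that $Q(y)$ holds in $\Phi$.

By F1, exactly one $Y$ has rank $n$. Hence

$$P_n(m)=\nu_\lambda\big[\,|D_Y|=n-1,\ |D'_Y|=m-1\,\big].\tag{1}$$

## V. Derivation

*Lemma 1:* For every integer $k\ge0$, $\ \nu_\lambda[\,|U_Y|=k\,]=1/c$.

*Proof:* Multiplying a volume by $c$ has the same effect on a Poisson count as multiplying the intensity by $c$. So $|U_y|$ at intensity $\lambda$ has the law of $|D_y|$ at intensity $c\lambda$. By F3 at both intensities,

$$c\,\nu_\lambda[\,|U_Y|=k\,]=c\lambda\int\Pr\nolimits_{c\lambda}[\,|D_y|=k\,]\,dy=\nu_{c\lambda}[\,|D_Y|=k\,].$$

The right side is the expected number of $(k+1)$th nearest neighbors of $X$, which is $1$. ∎

## VI. Mutual Ranks in a Poisson Process

*Theorem 1:* Consider a homogeneous Poisson process of any intensity $\lambda>0$ in Euclidean space of dimension $K\ge1$. For $n,m\ge1$ and $M=n+m$, the probability that an arbitrary point is the $m$th nearest neighbor of its $n$th nearest neighbor is

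$$P_n(m)=\frac{(1-\beta)^{M-2}}{(2-\beta)^{M-1}}\sum_{i=0}^{m-1}\binom{n-1}{i}\binom{M-i-2}{m-i-1}\big((1-\beta)^{-2}-1\big)^i.$$

Here $\beta=I_{3/4}[\frac{K+1}{2},\frac12]$, where $I$ is the incomplete beta ratio, and terms with $i\ge n$ are zero.

*Proof:* Classify the points $Y$ counted in (1) by the number $i$ of points in the lens. The crescents of $X$ and $Y$ must then hold $n-1-i$ and $m-1-i$ points, so the union holds $k=M-i-2$.

Given $|U_y|=k$, these $k$ points fall independently into the lens and the two crescents with probabilities $p,q,q$, by F2. Choose the $m-1-i$ that lie in the crescent of $Y$, and then the $i$ of the remaining $n-1$ that lie in the lens. The required split has probability

$$T_i=\binom{M-i-2}{m-i-1}\binom{n-1}{i}p^i q^{M-2-2i}.$$

This does not depend on $y$, so it factors out of F3. Lemma 1 gives

$$P_n(m)=\frac1c\sum_{i=0}^{\min(n,m)-1}T_i .\tag{2}$$

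This is the stated formula, since $q^{M-2}/c=(1-\beta)^{M-2}/(2-\beta)^{M-1}$ and $p/q^2=(1-\beta)^{-2}-1$.

It remains to identify $\beta$. For unit balls, the lens consists of two caps, each cut off at distance $1/2$ from a center. Slicing parallel to the cut and putting $t=1-x^2$ gives

$$\beta=\frac{\int_{1/2}^1(1-x^2)^{\frac{K-1}{2}}dx}{\int_0^1(1-x^2)^{\frac{K-1}{2}}dx}=\frac{\int_0^{3/4}t^{\frac{K-1}{2}}(1-t)^{-\frac12}dt}{\int_0^1t^{\frac{K-1}{2}}(1-t)^{-\frac12}dt}=I_{3/4}\Big[\frac{K+1}{2},\frac12\Big].\qquad∎$$

## VII. Examples

The proof is complete, and nothing in this section is needed for it.

### A. Example: Small Ranks

Equation (2) gives $P_1(1)=1/c$, $P_1(2)=q/c$, and $P_2(2)=(2q^2+p)/c$. For $K=1$, where $\beta=1/2$, these are $2/3$, $2/9$, and $10/27$. For $K=3$, where $\beta=5/16$, they are $16/27$, $176/729$, and $6032/19683$. All six values agree with Table 1 of [6].

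### B. Example: The Clustering Threshold

Smith approximates the expected number of pairs with rank sum at most $d$, among $N$ random points, by $NW_d/2$. When neighbor lists are not truncated,

$$W_d=\sum_{n+m\le d}P_n(m).$$

He evaluates this sum numerically and observes that the resulting thresholds hardly depend on $K$. Lemma 1 shows why.

*Corollary 1:* In the setting of Theorem 1, for every integer $d\ge1$,

$$W_d=\frac{d-1}{2}+\frac{\beta}{4}\big(1-(-p)^{d-1}\big).$$

*Proof:* Each point of the union adds $2$ to $n+m-2$ if it lies in the lens, and $1$ otherwise. Consider a walk from $0$ whose independent steps are $2$ with probability $p$ and $1$ with probability $1-p$. Let $h_j$ be the probability that it visits $j$. Summing over the number of points in the union and using F2, F3, and Lemma 1, we get

$$\sum_{n+m=j+2}P_n(m)=\frac1c\sum_{k\ge0}\Pr[\text{the walk is at }j\text{ after }k\text{ steps}]=\frac{h_j}{c}.$$

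The walk misses $j\ge1$ exactly when it jumps from $j-1$ to $j+1$. Hence $1-h_j=ph_{j-1}$, with $h_0=1$. Since $c(1+p)=2$, it follows that $h_j/c=(1-(-p)^{j+1})/2$. Now sum over $0\le j\le d-2$ and use $p/(1+p)=\beta/2$. ∎

The function $(1-x^2)^{(K-1)/2}$ is nonincreasing on $[0,1]$, so $\beta\le1/2$ and $p\le1/3$. The second term of $W_d$ therefore lies between $0$ and $\beta(1+p)/4=p/2\le1/6$. Consequently, the least $d$ for which $NW_d/2$ reaches a prescribed value $V>0$ is $\lceil4V/N\rceil$ or $\lceil4V/N\rceil+1$, whatever the dimension. This statement concerns Smith's Poisson estimate only, and does not justify the approximations that link it to finite data.

## VIII. Conclusions

Neighbor ranks are not symmetric, but in a homogeneous Poisson process their relation can be found by counting. For each $k$, a point has on average $1/(2-\beta)$ neighbors for which the union of the two balls holds exactly $k$ other points. Distributing those $k$ points over a lens and two crescents gives the formula of Cox and Smith.
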